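\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathsf{K}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}
\DeclareMathOperator{\Maj}{Maj}

\title{Federated Policy Gradient with Adversaries:\\
Minimax Sample Complexity in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy gradient with a general parametrization when $N$ agents share the sampling and $f<N/2$ of them may send arbitrary messages. Our algorithm returns, with probability $1-\delta$, a policy whose optimality gap is at most $b+\epsilon$, where $b$ is the usual approximation error of the policy class. For $\epsilon\ge b$ it needs $\cO(\log\frac1\epsilon\,\log^2\frac{N}{\delta\epsilon})$ communication rounds, whereas earlier guarantees need a number polynomial in $1/\epsilon$. For every $\epsilon$, each agent samples
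\[
\cO\left(\frac1{\epsilon^2}\left(\frac{\log(1/\delta)}{N-2f}+\frac{f^2}{N^2}\log\frac{eN}{N-2f}\right)\right)
\]
trajectories, plus one per round. The bound is dimension-free, and the server runs in polynomial time. We prove a lower bound, on MDPs that satisfy our assumptions, which matches this expression up to a factor independent of $\epsilon$, $\delta$, $N$ and $f$.
\end{abstract}

\section{Introduction}

Policy Gradient (PG) methods improve a parametrized policy using gradients estimated from sampled trajectories. They apply to large and continuous problems in Reinforcement Learning (RL), but they consume many trajectories.

Federated RL divides this cost among $N$ agents, which report to a server and keep their trajectories to themselves. Two resources then matter: the number of trajectories per agent and the number of communication rounds.

Reports need not be truthful. In the Byzantine model, $f$ unidentified agents may collude and send anything. \citet{ganesh} proved the first global convergence theorem for general parametrizations in this model. With the best aggregator they consider, their algorithm Res-NHARPG takes
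\[
\cO\left(\frac{\log(1/\epsilon)}{\epsilon^2}\left(\frac1N+\frac{f^2\log N}{N^2}\right)+\frac1\epsilon\right)
\]
trajectories per agent, and as many rounds, to come within $\epsilon$ of the approximation error.\footnote{See their Theorem 4.5. The additive $1/\epsilon$ comes from the term $C_3/(T+1)$ in their Lemma 5.3. It is omitted from the statement of the theorem, but it matters for large $N$.} That aggregator is NP-hard to compute, and their efficient ones lose a factor $\min\{d,N\}$ in the adversarial term. They leave a matching lower bound for MDPs as a conjecture (their Remark 4.7).

\medskip\noindent\textbf{Related Works:}

\textbf{1. Global Convergence of Policy Gradient Approaches:}
The transferred approximation error of \citet{agarwal}, combined with Fisher non-degeneracy \citep{liu}, implies weak gradient domination \citep{ding}. On this basis a single agent needs $\tilde\cO(\epsilon^{-2})$ trajectories \citep{fatkhullin,mondal}. \citet{cesani} reach this rate with first-order updates and prove an $\Omega(\epsilon^{-2})$ lower bound. \citet{naskar} showed that imposing both assumptions on all of $\R^d$ makes the optimization problem trivial, so we impose them on a superlevel set only.

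Linear convergence is known for tabular softmax policies with exact gradients, through non-uniform smoothness \citep{mei,vaswani}. The idea of bounding curvature by the objective value is taken from that line of work. We prove such a bound for every parametrization with a bounded Lipschitz score. Policy mirror descent also converges linearly, under concentrability assumptions and with a regression problem solved at each iteration \citep{alfano}.

\textbf{2. Federated Reinforcement Learning:}
Linear speedup with very little communication is known for value-based methods, including linear MDPs \citep{liang} and tabular Q-learning with adversaries \citep{maity}. For PG with general parametrization, the federated analyses we know of use polynomially many rounds even when all agents are honest; see, e.g., \citet{lan}.

\textbf{3. Byzantine Fault Tolerance in Federated Learning:}
Res-NHARPG uses the resilient averaging rules of \citet{farhadkhani}. Our server instead adapts the filter of \citet{alistarh} and \citet{allenzhu}, which compares the agents' running sums. Their thresholds are wide enough to retain every honest agent, at the price of logarithmic factors. For Gaussian mean estimation, the factor $\log\frac{eN}{N-2f}$ and the effective sample size $N-2f$ are known to govern the error near the breakdown point \citep{css,peng}.

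\textbf{4. Byzantine Fault Tolerance in Distributed Reinforcement Learning:}
\citet{fan} obtain stationary points with a server that samples its own trajectories, and \citet{chen} treat tabular MDPs. To our knowledge, the bound of \citet{ganesh} is still the best global guarantee for general parametrizations.

\medskip\noindent\textbf{Main Contributions:} We ask:

\begin{center}\emph{Exactly how many trajectories do adversaries cost, and can this cost be met with few rounds?}\end{center}

We answer with an algorithm called Delayed-Filter Policy Gradient (DF-PG). Write $b=\sqrt{\eb}/(1-\gamma)$ for the approximation error, and let
\begin{equation}\label{eq:Psi}
\Psi(\delta)=\frac{\log(6/\delta)}{N-2f}+\frac{f^2}{N^2}\log\frac{eN}{N-2f}.
\end{equation}
\begin{enumerate}
\item For $\epsilon\ge b$, DF-PG reaches gap $b+\epsilon$ in $T=\cO(\log\frac1\epsilon\log^2\frac N{\delta\epsilon})$ rounds, with one vector in $\R^d$ sent per agent and round. For smaller $\epsilon$ there is an additional term $\tilde\cO(b/\epsilon)$.
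\item Each agent samples $\cO(\Psi(\delta)/\epsilon^2)+T$ trajectories (Theorem~\ref{thm:main}). For $f\le N/3$ and fixed $\delta$, the first term is $\cO(\epsilon^{-2}(1/N+f^2/N^2))$, with no factor depending on $d$, $\log N$ or $\log(1/\epsilon)$.
\item Every protocol needs $\Omega(\Psi(\delta)/\epsilon^2)$ trajectories per agent, even if $\eb=0$ and communication is unlimited (Theorem~\ref{thm:lower}). This proves the conjectured lower bound under the superlevel-set assumptions, and sharpens it near $f=N/2$.
\end{enumerate}

Two observations drive the upper bound. The optimality gap is the expectation of a nonnegative quantity, so its curvature shrinks along with it and long steps remain safe. Also, if the server removes agents with a delay of one round, it can remove honest agents without biasing its estimate. This permits a narrow threshold.

\section{Problem Setup}

Let $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$ be a discounted MDP with $|r|\le R$ and initial distribution $\rho$. The return of a policy is $J(\pi)=\E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)$. The spaces may be continuous. As usual, we take the optimal value functions $V^*,Q^*$ to be measurable solutions of the Bellman optimality equations, and we fix an optimal policy $\pi^*$, with return $J^*=\E_\rho V^*$.

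The policies $\pi_\theta$, $\theta\in\R^d$, have positive densities with respect to a fixed measure on $\mathcal A$. We write
\[
J(\theta)=J(\pi_\theta),\qquad \Delta(\theta)=J^*-J(\theta),\qquad
\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s),\qquad D=\frac{2R}{1-\gamma}.
\]
Thus $0\le\Delta\le D$. Logarithms are natural unless a base is shown.

Each of the $N$ agents samples from its own copy of the MDP, and the server samples nothing. A fixed unknown set $\cG\subseteq[N]$ of $N-f$ \emph{good} agents follows the protocol. The other $f<N/2$ agents send arbitrary vectors, which may depend on the whole history and on the good agents' samples in the current round. A missing message is read as $0$. Since an adversary may behave honestly, $f$ need only be an upper bound.

For a trajectory $\tau=(s_0,a_0,\dots,s_{h-1},a_{h-1})$ of length $h$, define
\begin{gather*}
S_\theta=\sum_{t<h}\psi_\theta(s_t,a_t),\qquad
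\ell_{\theta,\theta'}=\sum_{t<h}\log\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},\\
Z_{\theta,\theta'}=S_{\theta'}-S_\theta+\tanh(\ell_{\theta,\theta'}/2)\,(S_{\theta'}+S_\theta).
\end{gather*}
Our two estimators draw the length $h\ge1$ with probability $(1-\gamma)^2h\gamma^{h-1}$, so that $\E h\le2/(1-\gamma)$. They are
\begin{equation}\label{eq:est}
g(\theta)=\frac{r(s_{h-1},a_{h-1})}{(1-\gamma)^2h}\,S_\theta,\qquad
v(\theta,\theta')=\frac{r(s_{h-1},a_{h-1})}{(1-\gamma)^2h}\,Z_{\theta,\theta'}.
\end{equation}
For $g(\theta)$ the trajectory follows $\pi_\theta$. For $v(\theta,\theta')$ a fair coin decides whether the whole trajectory follows $\pi_\theta$ or $\pi_{\theta'}$. They are unbiased for $\nabla J(\theta)$ and $\nabla J(\theta')-\nabla J(\theta)$, respectively (Lemma~\ref{lem:est}). The second is an instance of defensive importance sampling \citep{owen}, which was used for PG by \citet{paczolay} and \citet{cesani}.

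\section{Proposed Algorithm}

DF-PG (Algorithm~\ref{alg}) runs in epochs, each of which halves a bound on $\Delta-b$. The first $K_j$ rounds of epoch $j$ estimate the gradient at the starting point. The server then takes normalized steps while the agents report gradient differences. This recursive scheme follows SPIDER \citep{fang}; related schemes for PG appear in \citet{shen} and \citet{fatkhullin}.

\begin{algorithm}[t]
\caption{Delayed-Filter Policy Gradient (DF-PG)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_0$, $E$, $(K_j,B_j,\eta_j,\zeta_j,\omega_j)_{j\le E}$. Set $\theta\gets\theta_0$.
\For{$j=1,\dots,E$}
  \State $\cI_0\gets[N]$, \ $d_0\gets0$, \ $x_0^{(i)}\gets0$ for all $i$
  \For{$t=1,\dots,2K_j-1$}
    \State The server broadcasts $\theta$.
    \If{$t\le K_j$}
      \State Agent $i$ sends $y_t^{(i)}$, the average of $B_j$ fresh copies of $g(\theta)/K_j$.
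    \Else
      \State Agent $i$ sends $y_t^{(i)}$, the average of $B_j$ fresh copies of $v(\theta^-,\theta)$.
    \EndIf
    \State The server computes $\cI_t$, $d_t$ and $x_t$ by \eqref{eq:filter} with radius $\omega_j$.
    \If{$t\ge K_j$}
      \State \textbf{if} $\|d_t\|\le4\zeta_j$ \textbf{then} end epoch $j$
      \State $\theta^-\gets\theta$, \quad $\theta\gets\theta+\eta_jd_t/\|d_t\|$
    \EndIf
  \EndFor
\EndFor
\State \Return $\hat\theta=\theta$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Aggregation at the Server:}
Given a radius $\omega$ and vectors $z=(z^{(1)},\dots,z^{(N)})$, let
\[
\Maj(z)=\big\{i\in[N]:\ \|z^{(i)}-z^{(i')}\|\le2\omega\text{ for more than $N/2$ indices }i'\in[N]\big\}.
\]
The server keeps an active set $\cI_t$, an estimate $d_t$, and running sums $x_t^{(i)}$:
\begin{equation}\label{eq:filter}
\cI_t=\cI_{t-1}\cap\Maj(x_{t-1})\cap\Maj(y_t),\qquad
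d_t=d_{t-1}+\frac1{|\cI_t|}\sum_{i\in\cI_t}y_t^{(i)},\qquad
x_t^{(i)}=x_{t-1}^{(i)}+y_t^{(i)}.
\end{equation}
If $\cI_t$ is empty, then $d_t=d_{t-1}$. Inactive agents keep reporting and still count in $\Maj$. A round costs the server $\cO(dN^2)$ time.

The delay consists in testing $x_{t-1}$ and not $x_t$: the message that takes an agent's sum out of range is still used. The test on $y_t$ only rules out unusually large single messages.

\section{Assumptions and Main Result}

Let $\nu^\pi=(1-\gamma)\sum_t\gamma^t\PP_\pi((s_t,a_t)\in\cdot)$, let $A^\pi$ be the advantage function of $\pi$, and let
\[
\Theta_0=\{\theta\in\R^d:J(\theta)\ge J(\theta_0)\}.
\]

\begin{assumption}\label{as:fisher}
For some $\mu_F>0$ and every $\theta\in\Theta_0$, \ $F(\theta):=\E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]\succeq\mu_FI_d$.
\end{assumption}

\begin{assumption}\label{as:bias}
For every $\theta\in\Theta_0$, the direction $w_\theta=F(\theta)^{-1}\nabla J(\theta)$ satisfies
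\[
\E_{\nu^{\pi^*}}\big[(A^{\pi_\theta}-(1-\gamma)w_\theta^\top\psi_\theta)^2\big]\le\eb .
\]
\end{assumption}

\begin{assumption}\label{as:score}
For every $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ has norm at most $G_1$ and is $G_2$-Lipschitz on $\R^d$.
\end{assumption}

\noindent\textbf{Comments on Assumptions \ref{as:fisher}--\ref{as:score}:}
These are implied by the assumptions of \citet{ganesh}, who require the first two for all $\theta\in\R^d$. The restriction to $\Theta_0$ matters. Under the unrestricted versions every parameter already satisfies $\Delta(\theta)\le b$ \citep[Corollary 3.6]{naskar}. Appendix~\ref{app:instance} gives an MDP that satisfies our versions with $b=0$ and $\Delta(\theta_0)=\gamma D/4$. We do not need $\log\pi_\theta$ to be twice differentiable.

\medskip
To specify the parameters, put
\begin{gather*}
b=\frac{\sqrt{\eb}}{1-\gamma},\qquad\kappa=\frac{G_1}{\mu_F},\qquad G^2=G_1^2+G_2,\qquad W=\frac{48\kappa RG^2}{(1-\gamma)^2},\\
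H(u)=\left\lceil\frac{\log(3D/u)}{1-\gamma}\right\rceil,\qquad
\Lambda(\delta)=\log\frac{4eN}{N-2f}+\frac{2\log(6/\delta)}{N-2f}.
\end{gather*}
Since $\mu_F\le G_1^2$, we have $\kappa G\ge\kappa G_1\ge1$. Let $\bar b$ be any number with $\min\{b,D\}\le\bar b\le D$. The choice $\bar b=D$ requires no knowledge of $\eb$. Set $E=\lceil\log_2(D/\epsilon)\rceil$ and, for $1\le j\le E$,
\begin{equation}\label{eq:par}
\begin{gathered}
\epsilon_j=\frac D{2^{j}},\qquad\delta_j=\frac{\delta}{2^{E-j+1}},\qquad u_j=\min\{D,\bar b+2\epsilon_j\},\qquad\zeta_j=\frac{\epsilon_j}{5\kappa},\\
K_j=\left\lceil40\kappa^2G^2H(u_j)^2\frac{u_j}{\epsilon_j}+\log^2\frac{21N}{\delta_j}\right\rceil,\qquad\eta_j=\frac{2\kappa}{K_j},\\
B_j=\left\lceil\frac{(150W)^2\Psi(\delta_j)}{\zeta_j^2K_j}\right\rceil,\qquad
\omega_j=2W\sqrt{\frac{2\Lambda(\delta_j)}{K_jB_j}}.
\end{gathered}
\end{equation}

\begin{table}[t]
\centering
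\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method}&\textbf{Trajectories per agent}&\textbf{Rounds}&\textbf{Server time per round}\\\hline
Res-NHARPG, MDA&$\frac{\log(1/\epsilon)}{\epsilon^2}\big(\frac1N+\frac{f^2\log N}{N^2}\big)+\frac1\epsilon$&same as trajectories&NP-hard\\\hline
Res-NHARPG, CWTM&$\frac{\log(1/\epsilon)}{\epsilon^2}\big(\frac1N+\frac{f^2\min\{d,N\}\log N}{N^2}\big)+\frac1\epsilon$&same as trajectories&$dN$\\\hline
DF-PG (Theorem~\ref{thm:main})&$\frac1{\epsilon^2}\big(\frac1N+\frac{f^2}{N^2}\big)+\log\frac1\epsilon\log^2\frac N\epsilon$&$\log\frac1\epsilon\log^2\frac N\epsilon$&$dN^2$\\\hline
Lower bound (Theorem~\ref{thm:lower})&$\frac1{\epsilon^2}\big(\frac1N+\frac{f^2}{N^2}\big)$&&\\\hline
\end{tabular}}
\caption{Order of the cost of reaching gap $b+\epsilon$ when $\epsilon\ge b$ and $f\le N/3$. The first two rows are the in-expectation bounds of \citet{ganesh} for minimum diameter averaging and the coordinate-wise trimmed mean. The last two rows are for fixed confidence; see Remark~\ref{rem:exp}.}
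\end{table}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:fisher}--\ref{as:score} hold, $f<N/2$, $0<\epsilon\le D/2$ and $0<\delta\le1/2$. Whatever the adversaries send, Algorithm~\ref{alg} with parameters \eqref{eq:par} satisfies
\[
\PP\left(J^*-J(\hat\theta)\le\frac{\sqrt{\eb}}{1-\gamma}+\epsilon\right)\ge1-\delta .
\]
It uses at most $T$ rounds and at most $m$ trajectories per good agent, where
\begin{align}
T&=\cO\left(\frac{\kappa^2G^2}{(1-\gamma)^2}\left(\log^3\frac D\epsilon+\frac{\bar b}\epsilon\log^2\frac{3D}{\bar b}\right)+\log\frac D\epsilon\,\log^2\frac N\delta\right),\label{eq:T}\\
m&=\cO\left(\frac{R^2\kappa^4G^4}{(1-\gamma)^4}\cdot\frac{\Psi(\delta)}{\epsilon^2}\right)+T.\label{eq:m}
\end{align}
Here $\cO$ hides absolute constants only, and the term containing $\bar b$ is $0$ when $\bar b=0$.
\end{theorem}

The next theorem shows that the factor $\Psi(\delta)/\epsilon^2$ cannot be improved.

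\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $R>0$, $f<N/2$, $0<\epsilon\le\gamma D/8$ and $0<\delta\le1/8$. There are a policy class with $d=1$ and two MDPs that satisfy Assumptions \ref{as:fisher}--\ref{as:score} with
\[
\theta_0=0,\qquad\eb=0,\qquad G_1=4,\qquad G_2=6,\qquad\mu_F=\tfrac34(1-\gamma),
\]
and have the following property. Consider any protocol in which each good agent samples at most $m$ trajectories, of any length and under any policies, with unlimited communication. If on both MDPs, and against every choice of $f$ adversaries and their strategies, it outputs $\hat\theta$ with $\PP(\Delta(\hat\theta)\le\epsilon)\ge1-\delta$, then
\[
m\ge\frac{\gamma^2R^2}{500(1-\gamma)^2}\cdot\frac{\Psi(\delta)}{\epsilon^2}.
\]
\end{theorem}

\begin{remark}[Optimality and speedup]
Fix $\gamma,R,G_1,G_2,\mu_F$. The two theorems agree up to a constant whenever $\Psi(\delta)/\epsilon^2\ge T$. For $\bar b\le\epsilon$ and fixed $\delta$, this covers every $f<N/2$ and all $N=\cO(\epsilon^{-2}/\log^3(1/\epsilon))$. If moreover $f=\cO(\sqrt N)$, the speedup is linear throughout this range. In the bound for Res-NHARPG, linear speedup ends at $N\approx1/\epsilon$. For example, with $N=\epsilon^{-2}$ and $f\le\sqrt N$, the number of trajectories per agent falls from order $1/\epsilon$ to $\cO(\log^3(1/\epsilon))$.
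\end{remark}

\begin{remark}[The approximation error]
The input $\bar b$ affects neither the accuracy nor the first term of \eqref{eq:m}. If $b>0$ is known, then gap $1.01\,b$ is reached in a number of rounds polylogarithmic in $1/b$. If nothing is known about $b$, then $\bar b=D$ gives $T=\cO(1/\epsilon+\log\frac1\epsilon\log^2\frac N\delta)$.
\end{remark}

\begin{remark}[Expectation and other constants]\label{rem:exp}
Taking $\delta=\epsilon/D$ gives $\E\Delta(\hat\theta)\le b+2\epsilon$. Since $\frac1{N-2f}\le\frac2N+\frac{16f^2}{N^2}$, the first term of \eqref{eq:m} is then $\cO\big(\epsilon^{-2}(\frac1N\log\frac1\epsilon+\frac{f^2}{N^2}\log\frac N\epsilon)\big)$. This recovers the in-expectation rate of Res-NHARPG with MDA, with the rounds of \eqref{eq:T} and in polynomial time. The explicit horizon factor is $(1-\gamma)^{-4}$, as in the single-agent bound of \citet{cesani}, compared with $(1-\gamma)^{-8}$ in \citet{ganesh}. We do not claim that it is optimal, and we claim no improvement in the dependence on $\mu_F$.
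\end{remark}

\section{Proof Outline for Theorem \ref{thm:main}}\label{sec:outline}

\textbf{Key step:}
When $\Delta-b\approx\epsilon$, the gradient is only guaranteed to have norm of order $\epsilon$. A global smoothness constant then limits the step length to order $\epsilon$, and an epoch takes $1/\epsilon$ steps. We replace that constant by one proportional to $\Delta$, up to logarithms. For $b\le\epsilon$ the steps then have length of order $1/\mathrm{polylog}$, and polylogarithmically many of them finish an epoch. What remains is to track the gradient along these steps at the optimal statistical rate.

\medskip\noindent\textbf{Detailed Outline:}
There are three steps. The lemmas are proved in Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{1. Bounding the curvature by the gap:}

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{as:score} hold and let $u\in(0,D]$. If $\Delta(\theta)\le u$ and $\|\theta'-\theta\|\le1/(GH(u))$, then
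\[
\Delta(\theta')\le\Delta(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle+2G^2H(u)^2\,u\,\|\theta'-\theta\|^2 .
\]
\end{lemma}

We combine this with the standard gradient domination inequality \citep[Lemma 4.7]{ding}. For $\theta\in\Theta_0$, the performance difference lemma \citep{kakade} and Jensen's inequality give
\begin{equation}\label{eq:gd}
\Delta(\theta)=\frac{\E_{\nu^{\pi^*}}[A^{\pi_\theta}]}{1-\gamma}\le b+\E_{\nu^{\pi^*}}[w_\theta^\top\psi_\theta]\le b+\kappa\|\nabla J(\theta)\|.
\end{equation}

\medskip\noindent\textbf{2. Bounding $\|d_t-\nabla J(\theta)\|$:}
For a random vector $X$, let $\|X\|_{\exp}=\inf\{c>0:\E e^{\|X\|/c}\le2\}$.

\begin{lemma}\label{lem:est}
Under Assumption~\ref{as:score}, $\E g(\theta)=\nabla J(\theta)$ and $\E v(\theta,\theta')=\nabla J(\theta')-\nabla J(\theta)$. Moreover,
\[
\|g-\E g\|_{\exp}\le\frac{4RG_1}{(1-\gamma)^2},\qquad
\|v-\E v\|_{\exp}\le\frac{24RG^2}{(1-\gamma)^2}\|\theta'-\theta\|.
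\]
\end{lemma}

\begin{lemma}\label{lem:filter}
Let the messages $y_t^{(i)}$ be adapted to a filtration $(\cF_t)_{t=0}^n$, and suppose that
\[
y_t^{(i)}=\mu_t+\sum_{l=1}^B\xi^{(i)}_{t,l}\qquad(i\in\cG).
\]
Here $\mu_t$ is $\cF_{t-1}$-measurable. The $\xi^{(i)}_{t,l}$ are $\cF_t$-measurable and, given $\cF_{t-1}$, are independent and centered with $\|\xi^{(i)}_{t,l}\|_{\exp}\le c$. Let $\delta\in(0,1)$, $n\ge\log^2(21N/\delta)$ and $\sigma=c\sqrt{nB}$. Run \eqref{eq:filter} from $\cI_0=[N]$, $d_0=0$, $x_0=0$ with $\omega=2\sigma\sqrt{\Lambda(\delta)}$. Then, with probability at least $1-\delta$ given $\cF_0$,
\[
\max_{t\le n}\Big\|d_t-\sum_{s\le t}\mu_s\Big\|\le105\,\sigma\sqrt{\Psi(\delta)} .
\]
\end{lemma}

Apply Lemma~\ref{lem:filter} to epoch $j$ with $n=2K_j$, $B=B_j$ and confidence parameter $\delta_j$, padding the epoch with zero messages after it ends. The targets are $\mu_t=\nabla J(\theta)/K_j$ for $t\le K_j$, and $\mu_t=\nabla J(\theta)-\nabla J(\theta^-)$ afterwards. For $t\ge K_j$ they sum to the gradient at the parameter broadcast in round $t$. By Lemma~\ref{lem:est}, $\eta_j=2\kappa/K_j$ and $\kappa G^2\ge G_1$, we may take $c=W/(K_jB_j)$. Then $\sigma^2=2W^2/(K_jB_j)$, the radius in the lemma is $\omega_j$, and $105\sigma\sqrt{\Psi(\delta_j)}\le\zeta_j$ by the choice of $B_j$. Hence, with probability at least $1-\delta_j$,
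\begin{equation}\label{eq:track}
\|d_t-\nabla J(\theta)\|\le\zeta_j\quad\text{in every round $t\ge K_j$ of epoch $j$.}
\end{equation}
This step uses only Assumption~\ref{as:score}, so it does not require the iterates to lie in $\Theta_0$.

\medskip\noindent\textbf{3. Obtaining the final bound:}

\begin{lemma}\label{lem:epoch}
Suppose epoch $j$ starts at a point of $\Theta_0$ with $\Delta\le b+2\epsilon_j$, and that \eqref{eq:track} holds. Then it ends at a point of $\Theta_0$ with $\Delta\le b+\epsilon_j$.
\end{lemma}

Since $\sum_j\delta_j\le\delta$, the event \eqref{eq:track} holds in all epochs with probability at least $1-\delta$. We have $\theta_0\in\Theta_0$ and $\Delta(\theta_0)\le D=2\epsilon_1$. Induction on $j$ gives $\Delta(\hat\theta)\le b+\epsilon_E\le b+\epsilon$. The counts \eqref{eq:T} and \eqref{eq:m} are verified in Appendix~\ref{app:count}.

\section{Summary}

The per-agent sample complexity of federated policy gradient with adversaries is $\Theta(\Psi(\delta)/\epsilon^2)$ for every $f<N/2$, apart from one trajectory per round. A polynomial-time, Hessian-free method attains it. Polylogarithmically many rounds suffice as long as the target accuracy is not far below the approximation error.

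We do not know whether the term $b/\epsilon$ in the number of rounds is necessary when $\epsilon\ll b$, or what the best power of the logarithm is. It would also be useful to dispense with knowledge of $f$ and of the constants in \eqref{eq:par}.

\appendix

\section{Proof details}\label{app:proofs}

\subsection{Notations and preliminary bounds}

Fix $\theta,\theta'$ and a length $h$. Write $\eta=\|\theta'-\theta\|$, $S=S_\theta$, $S'=S_{\theta'}$, $\ell=\ell_{\theta,\theta'}$ and $Z=Z_{\theta,\theta'}$. Let $\E_\theta$ denote expectation over length-$h$ trajectories of $\pi_\theta$, and let $\E_{\rm mix}=\frac12(\E_\theta+\E_{\theta'})$. Assumption~\ref{as:score} gives
\begin{equation}\label{eq:basic}
|\ell|\le hG_1\eta,\qquad|\ell-\langle S,\theta'-\theta\rangle|\le\tfrac12hG_2\eta^2,\qquad\|S'-S\|\le hG_2\eta .
\end{equation}

Let $\phi$ be a bounded function of the trajectory. Then $\E_{\theta'}\phi=\E_\theta[\phi e^\ell]$, so \eqref{eq:basic} implies $\nabla\E_\theta\phi=\E_\theta[\phi S]$. The trajectory laws of $\pi_{\theta'}$ and $\pi_\theta$ have densities $1+\tanh(\ell/2)$ and $1-\tanh(\ell/2)$ with respect to their equal mixture. Therefore
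\begin{equation}\label{eq:diff}
\nabla\E_{\theta'}\phi-\nabla\E_\theta\phi=\E_{\rm mix}[\phi Z].
\end{equation}

To bound $Z$, write $Z=(1+\tanh(\ell/2))(S'-S)+2\tanh(\ell/2)S$. By \eqref{eq:basic} and $\min\{2,y\}\le\sqrt{2y}$,
\[
2|\tanh(\ell/2)|\le\min\{2,|\ell|\}\le\eta\|S\|+\eta\sqrt{hG_2}.
\]
It follows that
\begin{equation}\label{eq:Z}
\|Z\|\le\eta\big(2hG_2+\|S\|^2+\sqrt{hG_2}\,\|S\|\big)\le\eta\big(3hG_2+2\|S\|^2\big).
\end{equation}
Exchanging $\theta$ and $\theta'$ only changes the sign of $Z$, so \eqref{eq:Z} also holds with $S'$ in place of $S$.

Under $\E_\theta$, the vector $S$ is a sum of $h$ martingale differences of norm at most $G_1$. Orthogonality and the Hilbert-space Azuma inequality \citep[Theorem 3.5]{pinelis} give
\begin{equation}\label{eq:S}
\E_\theta\|S\|^2\le hG_1^2,\qquad\PP_\theta(\|S\|\ge y)\le2e^{-y^2/(2hG_1^2)}\quad(y\ge0).
\end{equation}
The same bounds hold for $S'$ under $\E_{\theta'}$. With \eqref{eq:Z} this yields
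\begin{equation}\label{eq:EZ}
\E_{\rm mix}\|Z\|\le3hG^2\eta .
\end{equation}

\subsection{Proof of Lemma \ref{lem:smooth}}

Let $\bar A(s,a)=V^*(s)-Q^*(s,a)$, which lies in $[0,D]$, and let $\Delta_h(\theta)=\E_\theta\bar A(s_{h-1},a_{h-1})$. Substituting $Q^*(s,a)=r(s,a)+\gamma\E[V^*(s')\mid s,a]$ and telescoping gives
\[
\Delta(\theta)=\sum_{h\ge1}\gamma^{h-1}\Delta_h(\theta).
\]
Since $\|\nabla\Delta_h\|\le DhG_1$, the series may be differentiated term by term. Put $H=H(u)$ and
\[
e_h=\Delta_h(\theta')-\Delta_h(\theta)-\langle\nabla\Delta_h(\theta),\theta'-\theta\rangle
=\E_\theta\big[\bar A(s_{h-1},a_{h-1})\,(e^\ell-1-\langle S,\theta'-\theta\rangle)\big].
\]
We must show that $\sum_h\gamma^{h-1}e_h\le2G^2H^2u\eta^2$.

Let $h\le H$. Then $|\ell|\le HG\eta\le1$, so $e^\ell\le1+\ell+\ell^2$. By \eqref{eq:basic},
\[
e^\ell-1-\langle S,\theta'-\theta\rangle\le\tfrac12hG_2\eta^2+h^2G_1^2\eta^2\le G^2H^2\eta^2 .
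\]
Because $\bar A\ge0$, we get $e_h\le G^2H^2\eta^2\Delta_h(\theta)$. All $\Delta_h$ are nonnegative, so these terms contribute at most $G^2H^2\eta^2\Delta(\theta)\le G^2H^2u\eta^2$.

Let $h>H$. By \eqref{eq:diff} and \eqref{eq:EZ}, $\nabla\Delta_h$ is $3DhG^2$-Lipschitz, so $e_h\le\frac32DhG^2\eta^2$. The definition of $H$ gives $H\ge1/(1-\gamma)$ and $\gamma^H\le u/(3D)$. Hence
\[
\sum_{h>H}h\gamma^{h-1}=\gamma^H\left(\frac H{1-\gamma}+\frac1{(1-\gamma)^2}\right)\le\frac{2H^2u}{3D}.
\]
These terms also contribute at most $G^2H^2u\eta^2$. \qed

\subsection{Proof of Lemma \ref{lem:est}}

We have $J(\theta)=\sum_{h\ge1}\gamma^{h-1}\E_\theta r(s_{h-1},a_{h-1})$, and the probability of length $h$ divided by $(1-\gamma)^2h$ is $\gamma^{h-1}$. Unbiasedness therefore follows from $\nabla\E_\theta\phi=\E_\theta[\phi S]$ and \eqref{eq:diff}.

The functional $\|\cdot\|_{\exp}$ is an Orlicz norm, and a constant vector $z$ has norm $\|z\|/\log2$. Jensen's inequality gives $\|\E X\|\le\|X\|_{\exp}\log2$, so $\|X-\E X\|_{\exp}\le2\|X\|_{\exp}$. The bound for $g$ now follows from $\|g\|\le RG_1/(1-\gamma)^2$.

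For $v$, condition on $h$ and on the coin. By symmetry, suppose the coin selects $\pi_\theta$. By \eqref{eq:S}, the variable $X=\|S\|^2/(2hG_1^2)$ satisfies $\PP(X\ge y)\le2e^{-y}$. Thus
\[
\E e^{X/3}\le1+\int_0^\infty\tfrac13e^{y/3}\cdot2e^{-y}\,dy=2,
\]
that is, $\|X\|_{\exp}\le3$. By \eqref{eq:Z}, $\|v\|\le\frac{R\eta}{(1-\gamma)^2}(3G_2+4G_1^2X)$. Conditionally, then,
\[
\|v\|_{\exp}\le\frac{R\eta}{(1-\gamma)^2}\left(\frac{3G_2}{\log2}+12G_1^2\right)\le\frac{12RG^2\eta}{(1-\gamma)^2}.
\]
The bound does not depend on the conditioning, so it also holds unconditionally. Centering at most doubles it. \qed

\subsection{Proof of Lemma \ref{lem:filter}}

The errors of different good agents are dependent, since all agents influence the iterates. We therefore need a joint tail bound. Its proof applies the hyperbolic cosine argument of \citet{pinelis} to a product.

\begin{lemma}\label{lem:joint}
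Let $M^1,\dots,M^q$ be $\R^d$-valued martingales that start at $0$, with a common filtration of finite length. Suppose each time step is assigned in advance to at most one of them, and the others do not move at that step. Suppose each martingale is assigned at most $p$ steps, and every increment $\xi$ satisfies $\E[e^{\|\xi\|/c}\mid\text{past}]\le2$. Then, for $y>0$ and $0<\lambda\le1/c$,
\[
\PP\Big(\max_l\|M^i_l\|\ge y\text{ for every }i\le q\Big)\le\big(2e^{-\lambda y+p\lambda^2c^2}\big)^q .
\]
\end{lemma}

\begin{proof}
The function $\Phi(x)=\cosh(\lambda\|x\|)$ is smooth. Its Hessian has eigenvalues $\lambda^2\Phi(x)$ and $\lambda\sinh(\lambda\|x\|)/\|x\|\le\lambda^2\Phi(x)$. Also $\Phi(x+t\xi)\le\Phi(x)e^{t\lambda\|\xi\|}$ for $t\ge0$. Taylor's formula with integral remainder gives
\[
\Phi(x+\xi)\le\Phi(x)+\langle\nabla\Phi(x),\xi\rangle+\Phi(x)\big(e^{\lambda\|\xi\|}-1-\lambda\|\xi\|\big).
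\]
As $\lambda c\le1$, a comparison of power series bounds the last bracket by $\lambda^2c^2(e^{\|\xi\|/c}-1)$. So one step multiplies the conditional expectation of $\Phi$ by at most $1+\lambda^2c^2$.

Stop each martingale when its norm first reaches $y$. Only one factor of $\prod_i\Phi(M^i)$ changes at a time, so the final product has expectation at most $e^{qp\lambda^2c^2}$. On the event in question, this product is at least $(e^{\lambda y}/2)^q$. Markov's inequality finishes the proof.
\end{proof}

We now prove Lemma~\ref{lem:filter}, conditionally on $\cF_0$. Write $k=N-2f\ge1$, $L=\log(6/\delta)$, $\Lambda=\Lambda(\delta)$ and $\bar\mu_t=\sum_{s\le t}\mu_s$. Since $\log21>3$,
\begin{equation}\label{eq:small}
\max\{L,\Lambda\}\le3\log(21N/\delta)\le n.
\end{equation}
Refine the filtration so that, after $\cF_{t-1}$, the $\xi^{(i)}_{t,l}$ are revealed one at a time and the rest of $\cF_t$ is revealed last. We first identify three likely events.

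\medskip\noindent\emph{(a) A majority of the running sums stay accurate.}
Call $i\in\cG$ \emph{steady} if $\|x_t^{(i)}-\bar\mu_t\|\le\omega$ for all $t\le n$. Let $q=\lceil k/2\rceil$. Apply Lemma~\ref{lem:joint} with $p=nB$, $y=\omega$ and $\lambda=\sqrt\Lambda/\sigma$, which is at most $1/c$ by \eqref{eq:small}. Any given $q$ good agents all fail to be steady with probability at most $(2e^{-\Lambda})^q$. So the probability that at least $q$ good agents are not steady is at most
\[
\binom Nq(2e^{-\Lambda})^q\le\left(\frac{4eN}k\,e^{-\Lambda}\right)^q=e^{-2qL/k}\le\frac\delta6 .
\]
Outside this event, more than $N-f-k/2=N/2$ agents are steady.

\medskip\noindent\emph{(b) Every good message is accurate.}
Apply Lemma~\ref{lem:joint} to one agent and one round, with $q=1$, $p=B$ and $\lambda=1/(c\sqrt B)$. This gives $\PP(\|y_t^{(i)}-\mu_t\|\ge\omega)\le2e^{1-2\sqrt{n\Lambda}}$. We have $\Lambda\ge1$ and $n\le e^{\sqrt n}$. By a union bound, $\|y_t^{(i)}-\mu_t\|\le\omega$ for all $i\in\cG$ and $t\le n$, except with probability at most
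\[
2eNn\,e^{-2\sqrt n}\le2eNe^{-\sqrt n}\le\delta/3 .
\]

\medskip\noindent\emph{(c) The retained noise is small.}
The set $\cI_t^-=\cI_{t-1}\cap\Maj(x_{t-1})$ is $\cF_{t-1}$-measurable. This is where the delay is used. Consequently
\[
U_t=\sum_{s\le t}\ \sum_{i\in\cG\cap\cI_s^-}(y_s^{(i)}-\mu_s)
\]
is a martingale, with increments $\mathbf 1\{i\in\cI_s^-\}\xi^{(i)}_{s,l}$ in the refined filtration. Apply Lemma~\ref{lem:joint} with $q=1$, $p=NnB$ and $\lambda=\sqrt{L/N}/\sigma\le1/c$. We obtain $\max_t\|U_t\|\le2\sigma\sqrt{NL}$, except with probability at most $2e^{-L}=\delta/3$.

\medskip
All three events hold with probability at least $1-\delta$. The rest of the argument is deterministic on their intersection.

By (b), $\cG\subseteq\Maj(y_t)$, so $\cG\cap\cI_t=\cG\cap\cI_t^-$. By (a), every steady agent belongs to every $\Maj(x_t)$. Steady agents thus remain active, and $|\cI_t|>N/2$.

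Now let $i\in\cI_t$ be any active agent. Any two majorities intersect. Hence $x^{(i)}_{t-1}$ is within $2\omega$ of the running sum of a steady agent, and $y_t^{(i)}$ is within $2\omega$ of a good message. It follows that
\begin{equation}\label{eq:six}
\|x_t^{(i)}-\bar\mu_t\|\le\|x_{t-1}^{(i)}-\bar\mu_{t-1}\|+\|y_t^{(i)}-\mu_t\|\le6\omega .
\end{equation}
Define $Y_t=\sum_{s\le t}\sum_{i\in\cI_s}(y_s^{(i)}-\mu_s)$. The good agents contribute exactly $U_t$. The sets $\cI_s$ decrease, so an adversary $i$ contributes $x^{(i)}_{t'}-\bar\mu_{t'}$, where $t'\le t$ is the last time at which it is active. This is $0$ if $t'=0$ and is bounded by \eqref{eq:six} otherwise. Therefore
\[
\max_t\|Y_t\|\le2\sigma\sqrt{NL}+6f\omega .
\]
The weights $w_s=1/|\cI_s|$ are nondecreasing and at most $2/N$. Summation by parts gives
\[
d_t-\bar\mu_t=\sum_{s=1}^tw_s(Y_s-Y_{s-1})=w_tY_t-\sum_{s=1}^{t-1}(w_{s+1}-w_s)Y_s ,
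\]
and so
\[
\|d_t-\bar\mu_t\|\le\frac4N\max_s\|Y_s\|\le8\sigma\left(\sqrt{\frac LN}+\frac{6f}N\sqrt\Lambda\right).
\]
Finally, $f^2/N^2\le1/4$ and $36(1+\log4)\le86$ imply
\[
\frac LN+\frac{36f^2}{N^2}\Lambda\le\frac{19L}k+\frac{86f^2}{N^2}\log\frac{eN}k\le86\,\Psi(\delta).
\]
Thus $\|d_t-\bar\mu_t\|^2\le128\cdot86\,\sigma^2\Psi(\delta)\le105^2\sigma^2\Psi(\delta)$. \qed

\subsection{Proof of Lemma \ref{lem:epoch}}

Write $H=H(u_j)$. The choice of $K_j$ gives
\[
\eta_j\le\frac{\epsilon_j}{20\kappa G^2H^2u_j}=\frac{\zeta_j}{4G^2H^2u_j}.
\]
In particular $\eta_j\le1/(GH)$, because $\kappa GH\ge1$ and $u_j\ge\epsilon_j$.

Consider a step from a point $\theta$ with $\Delta(\theta)\le b+2\epsilon_j$ to a point $\theta'$. Then $\Delta(\theta)\le u_j$. A step is taken only if $\|d_t\|>4\zeta_j$, so \eqref{eq:track} gives $\langle\nabla J(\theta),d_t/\|d_t\|\rangle\ge\|d_t\|-\zeta_j>3\zeta_j$. By Lemma~\ref{lem:smooth},
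\[
\Delta(\theta')\le\Delta(\theta)-3\zeta_j\eta_j+\tfrac12\zeta_j\eta_j=\Delta(\theta)-\frac{\epsilon_j}{K_j}.
\]
By induction every step decreases $\Delta$ by at least this amount, and all iterates stay in $\Theta_0$.

If the epoch takes all of its $K_j$ steps, it ends with $\Delta\le b+\epsilon_j$. Otherwise it ends at a point with $\|d_t\|\le4\zeta_j$. There $\|\nabla J\|\le5\zeta_j=\epsilon_j/\kappa$, and \eqref{eq:gd} gives $\Delta\le b+\epsilon_j$. \qed

\subsection{Proof of \eqref{eq:T} and \eqref{eq:m}}\label{app:count}

Take $T=2\sum_jK_j$ and $m=2\sum_jK_jB_j$. Note that $\epsilon_j\ge2^{E-j}\epsilon/2$, so $\sum_j1/\epsilon_j\le4/\epsilon$.

We have $H(u)\le2\log(3D/u)/(1-\gamma)$ and $\max\{\bar b,2\epsilon_j\}\le u_j\le\bar b+2\epsilon_j$. Hence
\[
H(u_j)^2\frac{u_j}{\epsilon_j}\le\frac4{(1-\gamma)^2}\left(\frac{\bar b}{\epsilon_j}\log^2\frac{3D}{\bar b}+2\log^2\frac{3D}\epsilon\right).
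\]
Also $\log^2(21N/\delta_j)\le2\log^2(21N/\delta)+2E^2$. Summing over $j$, and using $E=\cO(\log(D/\epsilon))$ and $\kappa G\ge1$, proves \eqref{eq:T}.

Next, $\Psi(\delta_j)\le(E-j+2)\Psi(\delta)$. Therefore
\[
m\le T+2(750\kappa W)^2\sum_{j=1}^E\frac{\Psi(\delta_j)}{\epsilon_j^2}
\le T+\frac{8(750\kappa W)^2\Psi(\delta)}{\epsilon^2}\sum_{i\ge0}\frac{i+2}{4^i}.
\]
This is \eqref{eq:m}, and the proof of Theorem~\ref{thm:main} is complete. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Two MDPs that satisfy the assumptions}\label{app:instance}

Fix $\beta\in(0,1/2]$ and $z\in\{\pm1\}$. The MDP $\mathcal M_z$ has states $\{0,+1,-1\}$ and reward $r(s,a)=Rs$. It starts at $0$, and the states $\pm1$ are absorbing. Actions are pairs $(x,y)\in\{\pm1\}\times[-1,1]$, and
\[
\mathcal P(s'\mid0,(x,y))=\frac{1+z\beta xs'}2,\qquad s'\in\{\pm1\}.
\]
The coordinate $y$ does not affect the dynamics. Its purpose is to keep the Fisher information bounded below without introducing approximation error.

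Let $\varsigma(t)=1/(1+e^{-t})$, and define
\[
\varphi(\theta)=3\int_0^\theta\varsigma(|t|)\,dt,\qquad
q_u(y)=\frac1{2(\cosh\frac u2-y\sinh\frac u2)^2},\qquad
\chi_u(y)=\frac{y\cosh\frac u2-\sinh\frac u2}{\cosh\frac u2-y\sinh\frac u2}.
\]
Direct computation gives
\[
\chi_u(\pm1)=\pm1,\qquad\partial_y\chi_u=2q_u,\qquad\partial_u\log q_u=\chi_u,\qquad\partial_u\chi_u=\tfrac12(\chi_u^2-1).
\]
By the first two identities, $q_u$ is a probability density on $[-1,1]$, and $\chi_u(y)$ is uniform on $[-1,1]$ when $y\sim q_u$.

Set $\pi_\theta(x,y\mid0)=\varsigma(x\theta)\,q_{\varphi(\theta)}(y)$, and let $\pi_\theta$ be uniform at the absorbing states. The score vanishes at those states, while
\[
\psi_\theta(0,(x,y))=x\,\varsigma(-x\theta)+\varphi'(\theta)\,\chi_{\varphi(\theta)}(y).
\]
The derivative $\varphi'$ takes values in $[\frac32,3)$ and is $\frac34$-Lipschitz. So $|\psi_\theta|\le4$, and $\psi_\theta$ is Lipschitz in $\theta$ with constant $\frac14+\frac34+\frac92\le6$. This verifies Assumption~\ref{as:score}.

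Let $p=\varsigma(-z\theta)$ be the probability of choosing $x=-z$. The two terms of the score are independent and centered, and state $0$ has visitation mass $1-\gamma$. Hence
\[
F(\theta)=(1-\gamma)\big(p(1-p)+\tfrac13\varphi'(\theta)^2\big)\ge\tfrac34(1-\gamma),
\]
which verifies Assumption~\ref{as:fisher}.

Put $\Gamma=\gamma\beta D$. Under any policy, the action $(x,y)$ has value $\Gamma zx/2$ at state $0$. So the policy $\pi^*$ that always plays $(z,z)$ is optimal, and
\[
\Delta(\theta)=A^{\pi_\theta}(0,(z,z))=\Gamma p,\qquad J'(\theta)=z\Gamma p(1-p),\qquad\Theta_0=\{\theta:z\theta\ge0\}.
\]
On $\Theta_0$ we have $\varphi'(\theta)=3(1-p)$. Consequently $F(\theta)=(1-\gamma)(1-p)(3-2p)$ and $\psi_\theta(0,(z,z))=z(3-2p)$. It follows that
\[
(1-\gamma)\,w_\theta\,\psi_\theta(0,(z,z))=\Gamma p=A^{\pi_\theta}(0,(z,z)).
\]
At the absorbing states the advantage and the score are both zero. Thus Assumption~\ref{as:bias} holds with $\eb=0$. For $\beta=1/2$ we get $\Delta(\theta_0)=\gamma D/4$, the example promised after the assumptions.

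\subsection{Reduction to testing}

Take $\beta=4\epsilon/(\gamma D)\le1/2$, so that $\Gamma=4\epsilon$. Then $\Delta(\hat\theta)\le\epsilon$ forces $p\le1/4$, and hence $\hat z:=\operatorname{sign}\hat\theta=z$.

Give each agent a \emph{tape} of $m$ independent signs with mean $z\beta$, and call the law of a tape $P_z$. If the agent's $l$-th trajectory begins with action $(x,y)$, let the next state be $x$ times the $l$-th sign. This simulates $\mathcal M_z$ exactly. We consider only adversaries that follow the protocol using a substituted tape. Then $\hat z$ is a randomized function of the $N$ tapes, and this function does not depend on $z$.

Let $t$ be the total variation distance between $P_+$ and $P_-$, and let $\KL$ be their Kullback--Leibler divergence. Then
\begin{equation}\label{eq:KL}
\KL=m\beta\log\frac{1+\beta}{1-\beta}\le4m\beta^2=\frac{16(1-\gamma)^2m\epsilon^2}{\gamma^2R^2}.
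\end{equation}
We use the Pinsker and Bretagnolle--Huber inequalities, $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$, which hold for any two probability measures \citep[Lemmas 2.5 and 2.6]{tsybakov}. Write $k=N-2f$.

\subsection{The confidence term}

Split the agents into groups of sizes $f$, $f$ and $k$. Give the first group tapes from $P_+$, the second tapes from $P_-$, and the third tapes from $P_z$. For either $z$, this is a run on $\mathcal M_z$ with $f$ adversaries. The two joint laws have divergence $k\KL$. The two error probabilities sum to at least one minus their total variation distance, so $2\delta\ge\frac12e^{-k\KL}$. Since $\delta\le1/8$,
\begin{equation}\label{eq:lb1}
\frac{\log(6/\delta)}k\le\frac{6\log(1/(4\delta))}k\le6\KL .
\end{equation}

\subsection{The adversarial term}

We use the two-point contamination construction of \citet{cgr}, which \citet{yin} applied to distributed learning, and we keep track of the number of corrupted agents. Independently for each agent, draw a type in $\{0,+,-\}$ and a tape $\mathbf b$ with joint probabilities
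\[
\frac{\min\{P_+(\mathbf b),P_-(\mathbf b)\}}{1+t},\qquad
\frac{\max\{P_+(\mathbf b)-P_-(\mathbf b),0\}}{1+t},\qquad
\frac{\max\{P_-(\mathbf b)-P_+(\mathbf b),0\}}{1+t},
\]
respectively. Each nonzero type has probability $\alpha=t/(1+t)$. Given that its type is not $-z$, an agent's tape has law $P_z$.

Run the protocol on these tapes, and let $\mathcal B_z$ be the set of agents of type $-z$. Given $\mathcal B_z$, the tapes outside $\mathcal B_z$ are independent with law $P_z$, and independent of the tapes inside. If $|\mathcal B_z|\le f$, this is a run on $\mathcal M_z$ with at most $f$ adversaries. Hence $\PP(\hat z\ne z)\le\delta+\PP(|\mathcal B_z|>f)$ for both values of $z$. The two left-hand sides sum to at least $1$, so
\begin{equation}\label{eq:bin}
\PP\big(\mathrm{Bin}(N,\alpha)>f\big)\ge\tfrac12-\delta\ge\tfrac38 .
\end{equation}

Markov's inequality and \eqref{eq:bin} give $t\ge\alpha\ge3f/(8N)$. By Pinsker's inequality,
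\begin{equation}\label{eq:lb2}
f^2/N^2\le4\KL .
\end{equation}
The binomial has variance at most $N/4$, so Chebyshev's inequality and \eqref{eq:bin} give $\alpha N>f-\sqrt N$. Using $1\le k\le N$, we obtain
\[
\frac14e^{-\KL}\le\frac{1-t}{1+t}=1-2\alpha\le\frac{k+2\sqrt N}N\le3\sqrt{\frac kN}.
\]
Thus $\log(eN/k)\le2\KL+1+2\log12\le2\KL+6$. Combining this with $f^2/N^2\le1/4$ and \eqref{eq:lb2},
\[
\frac{f^2}{N^2}\log\frac{eN}k\le\frac\KL2+24\KL\le25\KL .
\]
Adding \eqref{eq:lb1} and applying \eqref{eq:KL} gives
\[
\Psi(\delta)\le31\KL\le\frac{496(1-\gamma)^2m\epsilon^2}{\gamma^2R^2},
\]
which proves the theorem. \qed

\end{document}
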